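# Broadcasting just above rate two

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender broadcasts to receivers, each of which wants one of $n$ data blocks and already holds some of the others. Alon, Hassidim, Lubetzky, Stav and Weinstein compared three costs of this task: the number $\beta_1$ of bits needed for one-bit blocks, the cost $\beta^*$ per copy when many independent copies are served together, and the rate $\beta$ for long blocks. Serving copies together saves nothing when $\beta^*<2$. We ask how close to $2$ the saving can bring a network, and how large the saving can be there.

We show that every network with $\beta>2$ satisfies
$$\beta^*\ \ge\ n-\log_2\left(2^{n-2}-\binom{n-2}{\lfloor n/2\rfloor-1}\right)\ \ge\ 2+\frac1{\sqrt n}.$$
The first inequality is sharp for every $n\ge3$, and complements of odd cycles attain it. This determines their binary guessing numbers, and shows that the fractional chromatic numbers of their confusion graphs tend to $4$.

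For undirected side information graphs and $1/n\le\varepsilon\le1/\ln^2n$, we also determine the largest $\beta_1$ compatible with $\beta^*\le2+\varepsilon$, up to a factor of $2$ and an additive constant. In particular, there are explicit graphs with $\beta^*\to2$ and $\beta_1\ge(1-o(1))\log_2\log_2n$. Both the limit above and the existence of graphs with unbounded $\beta_1-\beta^*$ were left open by Alon et al.

The proofs use a counting form of Harper's isoperimetric theorem, majority votes among linear codes, random partitions of graphs, and Schrijver graphs.

## 1 Introduction

In broadcasting with side information, a single transmission must serve many receivers, each of which already holds part of the data. The problem goes back to Birk and Kol [7]. We use the general model of Alon, Hassidim, Lubetzky, Stav and Weinstein [2].

A *network* $H$ consists of blocks $x_1,\dots,x_n\in\{0,1\}^t$ and a set of receivers. A receiver is a pair $(i,U)$ with $i\notin U\subseteq[n]$. It *wants* $x_i$, it *misses* the blocks in $U$, and it knows all the remaining blocks. Let $\beta_t(H)$ be the length of a shortest binary broadcast from which every receiver can always recover the block it wants. Writing $k\cdot H$ for the disjoint union of $k$ copies of $H$, put
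$$\beta(H)=\inf_t\frac{\beta_t(H)}t,\qquad \beta^*(H)=\inf_k\frac{\beta_1(k\cdot H)}k .$$
Then $\beta\le\beta^*\le\beta_1$. A block that nobody wants can be deleted without changing these parameters: the sender may ignore it, and conversely it may be fixed to zero. Our bounds only weaken as $n$ grows, so we assume that every block is wanted.

An undirected graph $G$ defines the network in which each vertex wants its own block and misses the blocks of its neighbors in the complement $\overline G$. By a *graph* we always mean an undirected one.

Two words $x,y\in\mathbb Z_2^n$ are *confusable* if, for some receiver $(i,U)$, they differ at $i$ and agree outside $U\cup\{i\}$. This relation defines the *confusion graph* $\mathfrak C(H)$, whose independence number we denote by $\gamma(H)$. A code for one-bit blocks is a proper coloring of $\mathfrak C(H)$. Together with Theorem 1.1 of [2], this gives
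$$\beta_1(H)=\lceil\log_2\chi(\mathfrak C(H))\rceil,\qquad \beta^*(H)=\log_2\chi_f(\mathfrak C(H))=n-\log_2\gamma(H).\tag{1}$$

A main discovery of [2] is that $\beta^*$ can be smaller than $\beta_1$, although the copies have nothing in common. This cannot happen below rate $2$. If no receiver misses anything, the parity of the input serves everyone. Otherwise $\mathfrak C(H)$ contains a clique of size $4$, and $\beta^*\ge2$.

The bounds in [2] stay away from this threshold. The smallest is $\beta^*(\overline C_{23})<2.27$, found by computer search. The networks constructed there with unbounded $\beta_1$ and $\beta^*<3$ are not graphs. This leads to the following question.

> *If a network on $n$ blocks cannot be served at rate $2$, how close to $2$ can $\beta^*$ be? And when it is close, how large can $\beta_1$ be?*

### 1.1 Our Results

Our first theorem answers the first part exactly. Throughout, let
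$$h_k=2^{-k}\binom{k}{\lfloor k/2\rfloor}.$$
We use the standard facts that $h_k$ is non-increasing, that $h_{2r-1}=h_{2r}$, that $h_k\sim\sqrt{2/(\pi k)}$, and that $1/\sqrt{2k+2}\le h_k\le1/\sqrt k$ for $k\ge1$.

**Theorem 1.1.** *Every network $H$ on $n$ blocks with $\beta(H)>2$ satisfies*
$$\beta^*(H)\ \ge\ 2-\log_2(1-h_{n-2})\ \ge\ 2+\frac1{\sqrt n}.$$
*For every $n\ge3$, some $n$-vertex graph with $\beta>2$ attains the first inequality. For odd $n$, the graph $\overline C_n$ does.*

The extremal networks thus include the ones studied by computer in [2]. It is shown there that $\chi_f(\mathfrak C(\overline C_n))$ is non-increasing along odd $n$, and the limit is left open.

**Corollary 1.2.** *For every odd $n\ge3$,*
$$\gamma(\overline C_n)=2^{n-2}-\binom{n-2}{(n-1)/2}.$$
*Hence $\chi_f(\mathfrak C(\overline C_n))=4/(1-h_{n-2})$, which tends to $4$.*

The Appendix compares this formula with the computed values. For long blocks, Blasiak, Kleinberg and Lubetzky [8] proved that
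$$\beta(\overline C_n)=2+\frac2{n-1}\qquad(n\text{ odd}).\tag{2}$$
So in these networks $\beta^*-2$ has the order of $\sqrt{\beta-2}$. Up to a logarithmic factor, no network does better.

**Theorem 1.3.** *Every network $H$ on $n$ blocks with $\beta(H)>2$ satisfies*
$$\beta(H)-2\ \le\ 120\,(\beta^*(H)-2)^2\ln n .$$

For graphs, a single elementary parameter governs small values of $\beta^*-2$. The *odd girth* of a non-bipartite graph is the length of its shortest odd cycle.

**Theorem 1.4.** *Let $G$ be an $n$-vertex graph whose complement is non-bipartite and has odd girth $g$. Then $\beta^*(G)\ge2+1/\sqrt g$. If $g\ge4000\ln^2n$, then also*
$$\beta^*(G)\le2+\frac{45\ln n}{\sqrt g}.$$

Finally, we address the second part of the question for graphs.

**Theorem 1.5.** *Let $n$ be sufficiently large, let $1/n\le\varepsilon\le1/\ln^2n$, and put $d=\ln n/\ln(1/\varepsilon)$. Every graph $G$ on at most $n$ vertices with $\beta^*(G)\le2+\varepsilon$ satisfies $\chi(\mathfrak C(G))\le32d^2$. There is an explicit such graph with $\chi(\mathfrak C(G))\ge d/5$.*

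For $\varepsilon=1/\ln^2n$, the largest possible $\beta_1$ therefore lies between $(1-o(1))\log_2\log_2n$ and $2\log_2\log_2n$. The graphs in the lower bound have
$$\chi_f(\mathfrak C(G))=4+o(1),\qquad \chi(\mathfrak C(G))=\Omega\!\left(\frac{\log n}{\log\log n}\right).$$
This answers the question of [2] whether the ratio of these two numbers can be unbounded for graphs. As noted above, the constant $4$ cannot be lowered.

### 1.2 Related Work

Confusion graphs were used for index coding by Bar-Yossef, Birk, Jayram and Kol [5]. The parameter $\beta^*$ is due to [2]. That paper constructs general networks with $\chi_f(\mathfrak C)<7$ and $\chi(\mathfrak C)=\Omega(\sqrt{\log n})$, starting from a Cayley graph that contains a Kneser graph and in which a large Hamming ball is independent. We borrow both ideas. In our construction, large odd girth replaces the requirement that the underlying graph be a Cayley graph.

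Networks with $\beta=2$ were characterized in [8] and by Maleki, Cadambe and Jafar [13]. We use the language of alignment and conflict from Jafar [10]. The entropy arguments in these papers give $\beta\ge2+\Omega(1/n)$ whenever $\beta>2$. By (2), no argument valid for all block lengths can give more. Theorem 1.1 uses the binary alphabet.

For a graph, $\log_2\gamma$ is the binary guessing number of Riis [15]. In that language, Corollary 1.2 concerns an odd number of players around a table. Each wears a uniformly random hat of one of two colors, and sees all other hats except those of the two neighbors. The best probability that all guess their own color correctly is $(1-h_{n-2})/4$. Odd cycles themselves behave differently: for $n\ge7$, simply pairing up the players is optimal with two colors [5]. Atkins, Rombach and Skerman [3] solved long odd cycles for every fixed number of colors. We know of no earlier exact result of this kind for complements of long odd cycles.

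Several of our tools are known. The extremal property of Hamming balls among sets of given diameter is due to Kleitman [11]. The even-weight part of $\mathfrak C(\overline C_n)$ is a projective cube (see [6]), and Corollary 1.2 says that this part already contains a maximum independent set. Colorings by balls around the rows of a Hadamard matrix appear in [1, 4]. The random partition in Section 3 is that of Miller, Peng and Xu [14], following Linial and Saks [12].

## 2 The smallest amortized cost of a network of rate above two

**Definition (Conflict and alignment).** Two blocks *conflict* if some receiver wants one of them and misses the other. Two distinct blocks are adjacent in the *alignment graph* if some receiver misses both. Let $\Delta(H)$ be the least distance in the alignment graph between two conflicting blocks, with $\Delta(H)=\infty$ if no component contains such a pair.

The following standard code shows why $\Delta$ matters.

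**Claim 2.1.** *Let $\alpha:[n]\to GF(2^t)$. The two symbols $\sum_jx_j$ and $\sum_j\alpha(j)x_j$ serve every receiver $(i,U)$ for which $\alpha$ is constant on $U$ and $\alpha(i)\notin\alpha(U)$. Consequently, $\beta(H)>2$ implies $\Delta(H)<\infty$.*

*Proof.* If $U$ is empty, the first symbol suffices. Otherwise let $c$ be the value of $\alpha$ on $U$. The receiver computes $\sum_j(\alpha(j)-c)x_j$ and subtracts the terms it knows. This leaves $(\alpha(i)-c)x_i$.

If $\Delta(H)=\infty$, take $2^t\ge n$ and give each component of the alignment graph its own value of $\alpha$. All receivers are served, so $\beta(H)\le2$. ∎

The main step towards Theorem 1.1 is the following bound.

**Proposition 2.2.** *Suppose that $\Delta=\Delta(H)$ is finite, and let $M=\min\{n,2\Delta+1\}$. Then*
$$\beta^*(H)\ \ge\ 2-\log_2(1-h_{M-2})\ \ge\ 2+\frac1{\sqrt M}.$$

We will split an independent set of $\mathfrak C(H)$ in two according to a parity, and project both parts to a smaller cube. If no edge of that cube joined the two parts, an isoperimetric inequality would finish the proof. Such edges may exist, but the parts still obey certain counting inequalities, and these are enough.

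**Definition (Weak separation).** For $y\in\{0,1\}^{j-1}$ and $c\in\{0,1\}$, let $[y,c]$ be the set of words in $\{0,1\}^k$ that begin with $y$ followed by $c$. Disjoint sets $A_0,A_1\subseteq\{0,1\}^k$ are *weakly separated* if, for all $1\le j\le k$ and all such $y$ and $c$,
$$|A_0\cap[y,c]|+|A_1\cap[y,1-c]|\le2^{k-j}.\tag{3}$$

The definition is symmetric in $A_0$ and $A_1$.

**Lemma 2.3.** *Let $k\ge1$, and let $A_0,A_1\subseteq\{0,1\}^k$ be weakly separated, each of size at most $2^{k-1}$. Then $|A_0|+|A_1|\le2^k(1-h_k)$.*

*Proof.* Identify words with subsets of $[k]$. Order them by size, and among sets of equal size put $x$ before $y$ when $\min(x\triangle y)\in x$. The *neighborhood* of a set of words consists of all words within Hamming distance at most $1$ of it.

We use Harper's theorem [9] in its usual form. Among all sets of a given size, the initial segment of this order has the smallest neighborhood, and that neighborhood is again an initial segment. Let $\Phi_k(a)$ be the size of the neighborhood of the initial segment of size $a$.

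We first show that every weakly separated pair, of any sizes, satisfies
$$2^k-|A_1|\ge\Phi_k(|A_0|).\tag{4}$$
We use the recursion familiar from inductive proofs of Harper's theorem. For $k=0$, inequality (4) follows from disjointness. For $k\ge1$, split the cube by its first coordinate. Let $p,q$ be the numbers of points of $A_0$ in the two halves, and let $P,Q$ be the numbers of points outside $A_1$ in the same halves.

The restrictions to each half are weakly separated, so induction gives $P\ge\Phi_{k-1}(p)$ and $Q\ge\Phi_{k-1}(q)$. Inequality (3) with $j=1$ gives $P\ge q$ and $Q\ge p$. Hence
$$P+Q\ \ge\ \max\{\Phi_{k-1}(p),q\}+\max\{\Phi_{k-1}(q),p\}.$$
Consider the set whose two halves are the initial segments of $\{0,1\}^{k-1}$ of sizes $p$ and $q$. Since initial segments are nested, the right-hand side is exactly the size of its neighborhood. It is therefore at least $\Phi_k(p+q)$, which proves (4).

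Now put $r=\lfloor k/2\rfloor$ and $b=\binom kr$, and assume that $a=|A_0|\ge|A_1|$. If $a\le(2^k-b)/2$, we are done. Otherwise $(2^k-b)/2<a\le2^{k-1}$. The initial segment of size $a$ then consists of all sets of size less than $r$, together with a nonempty family $\mathcal F$ of $r$-sets.

We claim that at least $|\mathcal F|$ sets of size $r+1$ contain a member of $\mathcal F$.

- If $k$ is odd, the inclusion graph between $r$-sets and $(r+1)$-sets is $(r+1)$-regular, and the claim follows.
- If $k$ is even, then $|\mathcal F|\le b/2$, so all members of $\mathcal F$ contain the element $1$. The inclusion graph between the $r$-sets and $(r+1)$-sets containing $1$ is $r$-regular, and the claim follows again.

The neighborhood of the segment also contains all sets of size at most $r$. Thus $\Phi_k(a)\ge a+b$, and (4) gives $|A_0|+|A_1|\le2^k-b$. ∎

***Proof of Proposition 2.2.*** Let $a_0,\dots,a_\Delta$ be a path in the alignment graph whose ends conflict. For $1\le i\le\Delta$, choose a receiver that misses $a_{i-1}$ and $a_i$, and let $b_i$ be the block it wants. Then $b_i$ conflicts with both $a_{i-1}$ and $a_i$. It does not lie on the path, since otherwise it would be at distance less than $\Delta$ from one of them. The blocks $b_i$ need not be distinct.

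Let $B=\{b_1,\dots,b_\Delta\}$, let $W=\{a_0,\dots,a_\Delta\}\cup B$, and let $N=|W|$. Then $3\le N\le M$. Take a maximum independent set of $\mathfrak C(H)$ and fix the coordinates outside $W$ to their most frequent joint value. This gives a set $A\subseteq\mathbb Z_2^W$ with $|A|/2^N\ge\gamma(H)/2^n$. Since every block is wanted, $A$ has the following property.

> $(*)$ If $u$ and $v$ conflict, then no two distinct words of $A$ agree outside $\{u,v\}$.

Define the *label* of a word $x$ to be $\sum_{b\in B}x_b\bmod2$. The $2^{N-1}$ words with a given label split into groups of four that agree outside $\{a_0,a_\Delta\}$. By $(*)$, at most $2^{N-3}$ words of $A$ have any given label.

Order $W$ by writing down
$$a_0,\ b_1,\ a_1,\ b_2,\ \dots,\ b_\Delta,\ a_\Delta$$
and keeping only the last occurrence of each block. Call the result $w_1,\dots,w_N$. Its last two entries, $b_\Delta$ and $a_\Delta$, conflict. So projection to the first $k=N-2$ coordinates is injective on $A$. Let $A_0,A_1\subseteq\{0,1\}^k$ be the projections of the words of $A$ with labels $0$ and $1$. They are disjoint, and each has size at most $2^{k-1}$.

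It remains to verify (3). Fix $j\le k$. We will find two conflicting blocks $u,v$, both later than $w_j$ in the order, with the following property.

> $(**)$ Two words of $A$ that agree outside $\{w_j,u,v\}$ and differ at $w_j$ have the same label.

There are two cases.

- Suppose that $w_j=a_{i-1}$, where $1\le i\le\Delta$. Take $u=b_i$ and $v=a_i$. The two words look the same to the receiver chosen for $b_i$, so they agree at $b_i$. Hence they agree on all of $B$.
- Suppose that $w_j\in B$, and let $i$ be the largest index with $w_j=b_i$. Then $i<\Delta$ and $b_{i+1}\ne b_i$. Take $u=a_i$ and $v=b_{i+1}$. By $(*)$, applied to $b_i$ and $a_i$, the two words must also differ at $b_{i+1}$. Hence they differ in exactly two coordinates of $B$.

Now fix $y\in\{0,1\}^{j-1}$ and $c\in\{0,1\}$. The words of $\mathbb Z_2^W$ beginning with $y$ split into $2^{k-j}$ groups of eight that agree outside $\{w_j,u,v\}$. By $(*)$, each group contains at most one word of $A$ for each value of the coordinate $w_j$. If it contains two words of $A$, they have the same label by $(**)$. Each group therefore contributes at most $1$ to the left-hand side of (3).

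So $A_0$ and $A_1$ are weakly separated. Lemma 2.3 gives
$$\frac{\gamma(H)}{2^n}\le\frac{|A|}{2^N}\le\frac{1-h_{N-2}}4\le\frac{1-h_{M-2}}4 .$$
By (1), this is the first inequality. The second follows from
$$-\log_2(1-h_{M-2})\ \ge\ \frac{h_{M-2}}{\ln2}\ \ge\ \frac1{\sqrt{2M}\,\ln2}\ \ge\ \frac1{\sqrt M}.\qquad ∎$$

We turn to the codes. A proper $2$-coloring of $\overline G$ yields a two-bit code for $G$, namely the parities of the two color classes. When no such coloring exists, we take many nearly proper colorings and let the resulting parities vote.

**Definition ($(k,s)$-system).** A *$(k,s)$-system* for a graph $F$ is a sequence of maps $\xi_1,\dots,\xi_k:V(F)\to\mathbb Z_2$ with the following property. For every vertex $v$ and every set $U$ of neighbors of $v$ with $|U|$ odd,
$$\xi_j(v)+\sum_{u\in U}\xi_j(u)=1$$
for all but at most $s$ indices $j$.

**Lemma 2.4.** *Let $G$ be an $n$-vertex graph whose complement has a $(k,s)$-system.*

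1. *We have $\gamma(G)\ge2^{n-1}\Pr[\mathrm{Bin}(k,\tfrac12)<(k-s)/2]$.*
2. *If $k$ is a power of $2$ and $k>s^2$, then $\chi(\mathfrak C(G))\le4k$.*

*Proof.* Define the linear map $L:\mathbb Z_2^n\to\mathbb Z_2^k$ by $L(x)_j=\sum_v\xi_j(v)x_v$. Write $|\cdot|$ for Hamming weight. For $\sigma\in\mathbb Z_2$ and $c\in\mathbb Z_2^k$, put
$$I(\sigma,c)=\Big\{x:\ |x|\equiv\sigma\pmod2,\ \ |L(x)+c|<\frac{k-s}2\Big\}.$$
Suppose that $x,y\in I(\sigma,c)$ are confusable. Then the support of $x+y$ is $\{v\}\cup U$, where $U$ is a set of neighbors of $v$ in $\overline G$. As $x$ and $y$ have the same parity, $|U|$ is odd. Hence $|L(x)+L(y)|\ge k-s$, contradicting the triangle inequality. So every set $I(\sigma,c)$ is independent. Averaging $|I(0,c)|$ over $c$ proves the first part.

For the second part, identify $\mathbb Z_2^k$ with $\{\pm1\}^k$, and let $c_1,\dots,c_k$ be the rows of a Hadamard matrix. Every $w\in\{\pm1\}^k$ satisfies $\sum_j\langle c_j,w\rangle^2=k^2$. So $|\langle c_j,w\rangle|\ge\sqrt k>s$ for some $j$, and $w$ is at Hamming distance less than $(k-s)/2$ from $c_j$ or $-c_j$. The $4k$ sets $I(\sigma,\pm c_j)$ therefore cover all inputs. ∎

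***Proof of Theorem 1.1 and Corollary 1.2.*** The lower bound follows from Claim 2.1 and Proposition 2.2, as $M\le n$ and $h_k$ is non-increasing. The second inequality of the theorem is the last computation in the proof of that proposition, with $n$ in place of $M$.

Let $n$ be odd. For $1\le j\le n-1$, let $\xi_j$ be a $2$-coloring of $C_n$ in which only the $j$-th edge is monochromatic. In a cycle, an odd set of neighbors is a single neighbor, so these maps form an $(n-1,1)$-system. As $n-1$ is even, Lemma 2.4 gives
$$\gamma(\overline C_n)\ \ge\ 2^{n-1}\cdot\frac{1-h_{n-1}}2\ =\ 2^{n-2}(1-h_{n-2}).$$
By (2) we have $\beta(\overline C_n)>2$, so equality holds. This also proves Corollary 1.2.

For even $n$, let $\overline G$ consist of $C_{n-1}$ and an isolated vertex. Fixing the block of that vertex to zero shows that $\beta(G)\ge\beta(\overline C_{n-1})>2$. The $(n-2,1)$-system for $C_{n-1}$ extends arbitrarily to $\overline G$, and Lemma 2.4 gives $\gamma(G)\ge2^{n-2}(1-h_{n-2})$. ∎

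## 3 The gaps between $\beta$, $\beta^*$ and $\beta_1$ near two

By Proposition 2.2, conflicting blocks are far apart in the alignment graph when $\beta^*$ is close to $2$. We exploit large distances by cutting a graph at random into pieces of small radius. We include the proof of the required lemma, which follows [14].

**Lemma 3.1.** *Let $F$ be a graph on $n\ge3$ vertices, and let $0<r\le n$. There is a random map $z:V(F)\to V(F)$ such that:*

1. *always $\operatorname{dist}(v,z(v))<r$ for all $v$;*
2. *for each $v$, the map $z$ is constant on $v$ and its neighbors with probability at least $1-5(\ln n)/r$.*

*Proof.* Give the vertices independent exponential random variables $R_w$ of rate $\lambda=2(\ln n)/r$. With probability at most $ne^{-\lambda r}=1/n$, some $R_w$ is at least $r$. In this event let $z$ be the identity.

Otherwise let $z(v)$ be the vertex $w$ in the component of $v$ that maximizes $Y_w=R_w-\operatorname{dist}(v,w)$. It is almost surely unique. The maximum is at least $Y_v\ge0$, which gives the first property.

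Fix a non-isolated vertex $v$, and let $Z_w=\max_{w'\ne w}Y_{w'}$. For every real $t$ we have $\Pr[R_w>t+2]\ge e^{-2\lambda}\Pr[R_w>t]$. Conditioning on the other variables gives
$$\Pr[Y_w>Z_w+2]\ge e^{-2\lambda}\Pr[Y_w>Z_w].$$
Summing over $w$, the largest $Y_w$ exceeds all the others by more than $2$ with probability at least $e^{-2\lambda}\ge1-2\lambda$. Replacing $v$ by a neighbor changes each $Y_w$ by at most $1$, so in this event the maximizer does not change. The total failure probability is at most $2\lambda+1/n\le5(\ln n)/r$. ∎

### 3.1 Proof of Theorem 1.3

Put $\varepsilon=\beta^*(H)-2$ and $\Delta=\Delta(H)$. By Claim 2.1, $\Delta$ is finite, so $\Delta<n$. Proposition 2.2 gives $\varepsilon^2\ge1/(3\Delta)$. Therefore
$$\theta:=\frac{10\ln n}\Delta\le30\,\varepsilon^2\ln n .$$
If $\theta>1/2$, then $120\varepsilon^2\ln n\ge\max\{2,\varepsilon^2\}\ge\varepsilon\ge\beta(H)-2$, and we are done. Assume that $\theta\le1/2$.

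Apply Lemma 3.1 to the alignment graph with $r=\Delta/2$. Blocks with the same image under $z$ are at distance less than $\Delta$, so they do not conflict. Thus $z(i)\notin z(U)$ for every receiver $(i,U)$. Moreover, $U$ is a clique of the alignment graph, so $z$ is constant on $U$ with probability at least $1-\theta$.

Identify the blocks with distinct elements of a large field $GF(2^t)$, and apply Claim 2.1 with $\alpha=z$. We obtain a random two-symbol code that serves each receiver with probability at least $1-\theta$.

Fix $\theta'\in(\theta,1)$. For large $k$, the law of large numbers gives $k$ such codes with every receiver served by at least $K=\lfloor(1-\theta')k\rfloor$ of them. Take $2^t\ge\max\{n,k\}$, and let each block consist of $K$ field symbols. Encode every block by a Reed–Solomon code of length $k$ and dimension $K$. Broadcast the $j$-th symbols of the encoded blocks using the $j$-th two-symbol code.

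Each receiver can compute the encodings of the blocks it knows. It therefore learns at least $K$ symbols of the encoding it wants, and these determine its block. Hence $\beta(H)\le2k/K$. Letting $k\to\infty$ and $\theta'\to\theta$ gives
$$\beta(H)\le\frac2{1-\theta}\le2+4\theta\le2+120\,\varepsilon^2\ln n.\qquad ∎$$

### 3.2 Proof of Theorem 1.4

Let $v_1,\dots,v_g$ be an odd cycle in $\overline G$. Then $v_1,v_3,\dots,v_g$ is a path in the alignment graph, and its ends conflict. So $2\Delta(G)+1\le g$, and Proposition 2.2 gives the lower bound.

For the upper bound we construct $(k,s)$-systems from large odd girth.

**Claim 3.2.** *Let $F$ be a non-bipartite graph with at most $n$ vertices and odd girth $g$, and put $\theta=15(\ln n)/g$. If*
$$\Big(\frac{ek\theta}{s+1}\Big)^{s+1}<\frac1n,$$
*then $F$ has a $(k,s)$-system.*

*Proof.* Apply Lemma 3.1 with $r=(g-1)/2\ge g/3$, and put $\xi(v)=\operatorname{dist}(v,z(v))\bmod2$. Call $v$ *bad* for $\xi$ if it has a neighbor $u$ with $\xi(u)=\xi(v)$.

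Suppose that such a neighbor also has $z(u)=z(v)$. The distances of $u$ and $v$ from this vertex have the same parity and differ by at most $1$. So they are both equal to some $t<r$. This gives a closed walk of odd length $2t+1<g$, which is impossible. Hence each vertex is bad with probability at most $\theta$.

Choose $\xi_1,\dots,\xi_k$ independently in this way. A given vertex is bad for more than $s$ of them with probability at most
$$\binom k{s+1}\theta^{s+1}\le\Big(\frac{ek\theta}{s+1}\Big)^{s+1}<\frac1n .$$
So for some choice, every vertex is bad at most $s$ times. If $v$ is not bad for $\xi_j$ and $U$ is an odd set of its neighbors, then
$$\xi_j(v)+\sum_{u\in U}\xi_j(u)=\xi_j(v)+|U|\,(\xi_j(v)+1)=1.\qquad ∎$$

Now assume that $g\ge4000\ln^2n$. Take $k=\lfloor g/120\rfloor\ge g/125$ and $s=\lfloor\ln n\rfloor$. Then
$$\frac{ek\theta}{s+1}\le\frac e8<\frac1e\qquad\text{and}\qquad s+1>\ln n,$$
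so Claim 3.2 applies to $\overline G$. Also
$$\eta:=\frac{s+1}{\sqrt k}\le\frac{2\sqrt{125}\,\ln n}{\sqrt g}\le\frac12 .$$
The interval $[(k-s)/2,(k+s)/2]$ contains at most $s+1$ integers, and each has binomial probability at most $h_k\le1/\sqrt k$. By symmetry,
$$\Pr[\mathrm{Bin}(k,\tfrac12)<(k-s)/2]\ge\frac{1-\eta}2 .$$
Lemma 2.4 and (1) now give
$$\beta^*(G)\le2-\log_2(1-\eta)\le2+2\eta\le2+\frac{45\ln n}{\sqrt g}.\qquad ∎$$

### 3.3 Proof of Theorem 1.5

For large $n$, the assumptions give $1\le d\le\ln n$. We prove the two bounds separately.

**Claim 3.3.** *If $G$ has at most $n$ vertices and $\beta^*(G)\le2+\varepsilon$, then $\chi(\mathfrak C(G))\le32d^2$.*

*Proof.* If $\overline G$ is bipartite, four codewords suffice. Otherwise its odd girth is at least $\varepsilon^{-2}$ by Theorem 1.4. The parameter of Claim 3.2 then satisfies $\theta\le15\varepsilon^2\ln n$.

Let $s=\lfloor2d\rfloor$, and let $k$ be the least power of $2$ exceeding $s^2$. Then $k\le2s^2$, and for large $n$,
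$$\frac{ek\theta}{s+1}\le2es\theta\le60e\,\varepsilon^2\ln^2n\le60e\,\varepsilon\le\sqrt\varepsilon .$$
Since $\varepsilon^{(s+1)/2}<\varepsilon^d=1/n$, Claim 3.2 gives a $(k,s)$-system for $\overline G$. The second part of Lemma 2.4 gives $\chi(\mathfrak C(G))\le4k\le32d^2$. ∎

For the construction we use Schrijver's theorem [16]. For positive integers $r$ and $D$, let $S(r,D)$ be the graph whose vertices are the $r$-subsets of $\mathbb Z_{2r+D}$ containing no two cyclically consecutive elements. Two vertices are adjacent when they are disjoint. This graph has $\frac{2r+D}{r+D}\binom{r+D}D$ vertices, and the theorem states that its chromatic number is $D+2$.

**Claim 3.4.** *There is an explicit graph $G$ on at most $n$ vertices with $\beta^*(G)\le2+\varepsilon$ and $\chi(\mathfrak C(G))\ge d/5$.*

*Proof.* Put $D=\lfloor d/5\rfloor$. If $D=0$, a single vertex will do. Otherwise let $q=\lceil\varepsilon^{-4}\rceil$ and $r=qD$, and let $G$ be the complement of $S(r,D)$. For large $n$, its number of vertices is at most
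$$2\binom{(q+1)D}D\le2\,(e(q+1))^D\le(12q)^D\le\varepsilon^{-5D}\le\varepsilon^{-d}=n .$$

If $u$ and $v$ are adjacent in $\overline G$, then the unit vectors $e_u$ and $e_v$ are confusable. So $\mathfrak C(G)$ contains a copy of $S(r,D)$, and $\chi(\mathfrak C(G))\ge D+2\ge d/5$.

The graph $S(r,D)$ is non-bipartite. Let $g$ be its odd girth. On a cycle of length $g$, each element of $\mathbb Z_{2r+D}$ belongs to at most $(g-1)/2$ of the sets. Hence $gr\le(2r+D)(g-1)/2$, that is, $g\ge2q+1$. For large $n$ it follows that
$$g>\varepsilon^{-4}\ge\ln^8n\ge4000\ln^2n .$$
By Theorem 1.4,
$$\beta^*(G)-2\le45\,\varepsilon^2\ln n\le\frac{45\,\varepsilon}{\ln n}\le\varepsilon.\qquad ∎$$

Claims 3.3 and 3.4 together prove Theorem 1.5.

## 4 Conclusions and open problems

- We have determined the least value of $\beta^*$ among networks on $n$ blocks with $\beta>2$. For graphs, this condition is equivalent to $\beta_1\ge3$, since both say that the complement is non-bipartite. For general networks it is not: [2] gives networks with $\beta=2$ and unbounded $\beta^*$. Does the bound of Theorem 1.1 hold under the weaker assumption $\beta_1\ge3$?

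- Corollary 1.2 settles the limit of $\chi_f(\mathfrak C(\overline C_n))$. The limit of $\chi(\mathfrak C(\overline C_n))$ is $5$, $6$ or $7$ by [2], and our methods do not decide which.

- In Theorem 1.5, the largest number of codewords lies between $d/5$ and $32d^2$. It would be interesting to find the correct exponent. The theorem also requires $\varepsilon\le1/\ln^2n$. We do not know whether $\beta_1=O(\log\log n)$ holds for all graphs with $\beta^*\le2+\varepsilon$ when $\varepsilon$ is a small constant.

- Complements of odd cycles show that Theorem 1.3 is tight up to the factor $\ln n$. Is $\beta-2\le C(\beta^*-2)^2$ for an absolute constant $C$?

- The proof of Proposition 2.2 uses the binary alphabet when it deduces that two changed blocks leave a parity unchanged. What are the guessing numbers of $\overline C_n$ over a fixed larger alphabet?

## Appendix: The values of $\gamma(\overline C_n)$

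The table compares Corollary 1.2 with the independent sets reported in [2]. Those sets are optimal for $n\le15$, and fall short for $17\le n\le23$.

| $n$ | size found in [2] | $\gamma(\overline C_n)$ |
|---:|---:|---:|
| 5 | 5 | 5 |
| 7 | 22 | 22 |
| 9 | 93 | 93 |
| 11 | 386 | 386 |
| 13 | 1586 | 1586 |
| 15 | 6476 | 6476 |
| 17 | 26317 | 26333 |
| 19 | 106744 | 106762 |
| 21 | 430592 | 431910 |
| 23 | 1744414 | 1744436 |
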